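# The exact cost of sure screening for hierarchical binary data under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Liao, Ryzhov and Zhang screen a hierarchy of $p$ binary features from the top down, using marginal distance correlations. We determine how far such screening can be improved when the features are arbitrarily dependent. Suppose that at most $s$ features are relevant, that their parents are also relevant, that their distance correlations with the response are at least $\rho$, and that those of the other features are $o(\rho)$. Variances are bounded below, and the hierarchy is regular, with depth $s^{o(1)}$ and $\log s\ll\log p\ll n$. For bounded branching and sample size $n\sim 2r\log s/\rho^2$ with $1<r<4$, the minimax number of false positives needed for sure screening is $s^{\Phi(r)+o(1)}$, where
$$\Phi(r)=\max_{k\ge1}\Big\{k+1-\frac{rk^2}{k+1}\Big\}.$$
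This exponent has infinitely many kinks, and it jumps from $2$ to infinity as $r$ decreases through $1$. In the same range, every rule based on marginal statistics needs $p^{1-o(1)}$ false positives. Marginal rules therefore require four times the optimal sample size to guarantee a model of size polynomial in $s$. The exponent is attained by a top-down algorithm that uses dependence between features and runs in time $ns^{O(1)}$. We also find the exact exponent when the branching grows polynomially in $s$.

*Keywords and phrases:* sure screening, hierarchical data, minimax lower bounds, phase transitions.

## 1. Introduction

Categorical data often come with a hierarchy: pages belong to topics, and products belong to departments. If the descendants of an irrelevant feature are irrelevant, a screening procedure can discard whole subtrees. The dynamic distance correlation (DDC) algorithm of Fan, Liao, Ryzhov and Zhang (2023) does so whenever a feature's empirical distance correlation with the response falls below a threshold. Their guarantee that all relevant features survive, known as sure screening, requires $n\rho^2\gg\log p$. Here $\rho$ is the weakest relevant correlation.

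We ask how small the sample can be, and how many false positives must be accepted as it shrinks. Like that paper, we impose no model on the dependence between features. We assume that there are at most $s$ relevant features, that irrelevant correlations are negligible, that variances are bounded below, and that the hierarchy is regular and deep. Section 3 and Assumption 5.1 make this precise. For bounded branching and $n\rho^2\sim2r\log s$, there are three findings.

1. *DDC is optimal among marginal rules.* With a retuned threshold, it recovers the relevant set exactly when $r>4$. When $r<4$, any sure screening rule that sees only the tables of individual features against the response must, in the worst case, retain $p^{1-o(1)}$ features.

2. *Marginal rules are far from optimal.* A procedure that also compares features with each other needs at most $s^2$ false positives for every $r>1$, and only $o(s)$ for $r>2$.

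3. *The improvement has an exact limit.* We find the minimax exponent of the number of false positives throughout $1<r<4$. For $r<1$, every procedure needs at least $p^{1-r-o(1)}$ of them.

The gap between the first two findings is not caused by hidden signals, since every relevant feature is marginally correlated with the response. It arises because shared noise can make a whole irrelevant subtree look exactly like a relevant branch that happens to be weak in the sample. Our algorithm cancels this noise by subtracting from a feature the average of many similar features. Features that lack enough similar companions are few, and they can be kept or discarded as a group.

## 2. Literature Review

Sure independence screening (SIS) is due to Fan and Lv (2008), and its distance correlation version to Li, Zhong and Zhu (2012). The closest work to ours is Fan et al. (2023). We take from it the hierarchical model, the extinction property, and the identity between distance correlation and absolute Pearson correlation for binary variables. That paper gives sufficient conditions but no lower bounds.

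For unstructured sparse means, sharp selection boundaries are known (Butucea et al., 2018; Gao and Stoev, 2020), and Cai and Sun (2017) study optimal screening. In that setting coordinatewise thresholding attains the minimax selection boundaries, even when dependence is allowed. Our threshold for exact recovery is the familiar one, with $p$ replaced by the number of children of relevant features. Our contribution concerns the region below it.

Hierarchical multiple testing (Meinshausen, 2008; Yekutieli, 2008; Bogomolov et al., 2021) controls false discoveries, whereas we must retain every signal. Arias-Castro et al. (2008) study detection of a path in a tree, and Soni and Haupt (2014) study exact recovery of tree-sparse vectors. Both assume independent noise. We know of no earlier determination of the minimax screening exponent for an arbitrarily dependent hierarchy.

The idea that covariance information can improve on marginal statistics appears in Hall and Jin (2010) and Ke, Jin and Fan (2014), under structural assumptions on the covariance. Covering all possible supports by a few small sets is the idea behind the container method in combinatorics (Kleitman and Winston, 1982; Balogh, Morris and Samotij, 2015; Saxton and Thomason, 2015), although we use none of its theorems. Our lower bounds use a change of measure of the kind familiar from list decoding (Shannon, Gallager and Berlekamp, 1967).

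## 3. Data and Model

We observe $n$ independent copies of $(\mathbf X,Y)\in\{0,1\}^{p+1}$. The features form a known hierarchy with $L$ layers. The top layer has $b\ge2$ features, and each feature above the bottom layer has $b$ children, so $b^L\le p\le2b^L$. Let $\mathcal T(j)$ consist of $j$ and its descendants.

Write $\rho_j=\operatorname{corr}(X_j,Y)$. By Proposition 4.1 of Fan et al. (2023), $\operatorname{dcorr}(X_j,Y)=|\rho_j|$, and the same identity holds for the sample versions. Let $\mathcal M$ be the class of distributions, each with a relevant set $\mathcal A$, that satisfy the following conditions.

- **(M1)** $|\mathcal A|\le s$, and $j\notin\mathcal A$ implies $\mathcal T(j)\cap\mathcal A=\emptyset$.
- **(M2)** $|\rho_j|\ge\rho$ for $j\in\mathcal A$, and $|\rho_j|\le\delta\rho$ for $j\notin\mathcal A$.
- **(M3)** $Y$ and all $X_j$ have variance at least $\nu$.

Condition (M1) is the strong extinction property. Condition (M2) plays the role of the separation assumed in Corollary 5.4 of Fan et al. (2023). Signs, marginal frequencies and dependence are unknown.

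A procedure $\widehat{\mathcal A}$ may be randomized and may use the parameters of the class. We measure its performance by
$$\pi(\widehat{\mathcal A},m)=\inf_{\mathcal M}\mathbb P\big(\mathcal A\subseteq\widehat{\mathcal A},\ |\widehat{\mathcal A}\setminus\mathcal A|\le m\big).$$
A sequence $m$ is *attainable* if some procedure has $\pi\to1$. It is *unattainable* if every procedure has $\pi\to0$.

A *marginal rule* uses the data only through the $p$ two-by-two tables of $X_j$ against $Y$. Examples are SIS, DDC with any threshold computed from these tables, and hierarchical testing with marginal $p$-values.

**Remark 3.1.** Fan et al. (2023) define $\mathcal A$ as the set of features on which $\mathbb P(Y=1\mid\mathbf X)$ depends. If $\delta>0$, all our results remain true when this is added as a requirement on $\mathcal M$. See Appendix A.6.

## 4. Methodology

Section 4.1 introduces the statistics and Section 4.2 states the algorithm. Section 4.3 illustrates the tradeoff behind it.

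### 4.1. Contrasts

Reserve $n_1=\lceil\sqrt{n\log p}\,\rceil$ observations as a pilot sample. On this sample, form the vector with entries $(X_{ij}-\bar X_j)(Y_i-\bar Y)$ and normalize it to a unit vector $\xi_j$. If the vector is zero, take any unit vector. For $h\in\mathbb R^p$, put $\xi(h)=\sum_jh_j\xi_j$.

On the other $n_2=n-n_1$ observations, compute the sample correlations $\hat\rho_j$, taken to be zero if undefined. Set
$$Z_j=\tau\hat\rho_j,\qquad \tau=\sqrt{n_2/(2\log s)}.$$
The norm $\|\xi(h)\|$ estimates the noise level of $h\cdot Z$ relative to that of a single feature.

Let $e_u$ be the $u$th coordinate vector. For a set $S$ of features and a *pivot* $u\in S$, define the contrast
$$h_{u,S}=e_u-\frac1{|S|}\sum_{v\in S}e_v .$$
The average of $\|\xi(h_{u,S})\|^2$ over $u\in S$ is $1-\||S|^{-1}\sum_{v\in S}\xi_v\|^2$. Hence every $S$ has a pivot with
$$\|\xi(h_{u,S})\|\le1. \tag{1}$$
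Thus one can subtract a reference average without increasing the noise. This is what makes the constants sharp.

### 4.2. Dynamic Contrast Screening Algorithm

Let $r$ and $\beta$ be the limits of $n\rho^2/(2\log s)$ and $\log b/\log s$, and suppose $r>1+\beta$. Fix an integer $K\ge2$ and constants $\eta,B$ with
$$\sqrt{Kr}>\sqrt{K(1+\beta)}+2,\qquad 0<\eta<\min(1,\sqrt r-1),\qquad B=\frac2\nu\sqrt{K(1+\beta)+2}. \tag{2}$$

For a feature $j$, we build a list $\mathcal L_j\subseteq\mathcal T(j)$. Steps 1–4 are run for each *budget* $w=s2^{-i}$, $0\le i\le\log_2s$. The budget is a guess at $|\mathcal A\cap\mathcal T(j)|$. Define $a\in[0,1]$ by $w=s^{1-a}$, and put $t=\lceil w\log s\rceil$. A *state of order $k$* is a sequence $(h_1,\dots,h_k)$ of vectors in $\mathbb R^p$.

**Step 1 (initialization).** The only state of order one is $(e_j)$. Apply Steps 2 and 3 to every state of order $k<K$ that is generated.

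**Step 2 (matching).** Give each feature $u$ the *type*
$$\big(\lfloor\langle\xi_u,\xi(h_i)\rangle\log s\rfloor\big)_{i\le k}.$$
Types are computed only when needed.

**Step 3 (sweep).** Start the state's *container* as $\{j\}$ and move down one layer at a time. The candidates in a layer are the children of the container's members in the preceding layer. While at least $t$ candidates share a type:

- take a set $S$ of $t$ such candidates and a pivot $u\in S$ satisfying (1);
- record the successor state $(h_1,\dots,h_k,h_{u,S})$;
- delete $u$, and only $u$, from the candidates.

Then add the remaining candidates to the container and go to the next layer.

**Step 4 (testing).** Accept a state of order $k\le K$ if
$$\frac1{\sqrt k}\sum_{i=1}^k|h_i\cdot Z|\ \ge\ \sqrt{kr}-\sqrt a-\eta. \tag{3}$$

**Step 5 (listing).** Let $\mathcal U_j$ be the union of the supports of all vectors in all states, over all budgets. Call $j$ *certified* if a state of order $K$ is accepted, or if $|Z_u|>B$ for some $u\in\mathcal U_j$. If $j$ is certified, set $\mathcal L_j=\mathcal T(j)$. Otherwise let $\mathcal L_j$ be the union of the containers of the accepted states.

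All choices in Steps 1–3 use only the pilot sample. The output is
$$\widehat{\mathcal A}=\{v:\ v\in\mathcal L_j\text{ for every }j\text{ with }v\in\mathcal T(j)\}. \tag{4}$$
Each nonempty $\mathcal L_j$ is a subtree rooted at $j$, so the parent of a selected feature is selected. We can therefore compute (4) from the top down. Lists are needed only for the top layer and for children of selected features, and a certified list is stored as a flag.

### 4.3. Descriptive Example

The following informal calculation explains the budgets. Take $b=2$ and $r=3$. Suppose that about $s$ subtrees hang from features that are clearly relevant. Each subtree consists of $s^{1/4}$ copies of one variable, and $s^{3/4}$ of the subtrees are relevant.

A relevant subtree has $Z\approx\sqrt3$, and a deviation of size $x$ has probability about $s^{-x^2}$. The weakest relevant subtree thus has $Z\approx\sqrt3/2$. About $s^{1/4}$ irrelevant subtrees reach this level, and together they contribute $s^{1/2}$ false positives. Theorem 5.2 shows that this is the worst case at $r=3$.

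Fewer subtrees can be relevant when they are large, which is why (3) uses a stricter threshold for a larger budget. As $r$ decreases, the worst case stacks more generations of such subtrees. States of higher order handle these.

## 5. Theoretical Analysis

All proofs are in the Appendix. We work in the following regime.

**Assumption 5.1.** The constant $\nu\in(0,1/4)$ is fixed. As $n\to\infty$, we have $s\to\infty$, $0\le\delta\to0$, and
$$\frac{n\rho^2}{2\log s}\to r\in(0,\infty),\qquad \frac{\log b}{\log s}\to\beta\in[0,\infty),\qquad \log L\ll\log s\ll\log p\ll n .$$

For example, one may take $b=2$, $s=\lceil\sqrt n\,\rceil$ and $L=\lceil\log^2n\rceil$. This also satisfies the condition $\log p=o(n^{1/4})$ of Fan et al. (2023).

Put $r^*=(1+\sqrt{1+\beta})^2$. For $r>1+\beta$, define
$$f(k,a)=1+k(1+\beta-a)-(\sqrt{kr}-\sqrt a)^2,\qquad \Phi(r,\beta)=\max_{k\in\{1,2,\dots\}}\ \max_{0\le a\le1}f(k,a).$$
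The maximum exists because $f(k,a)\to-\infty$ uniformly in $a$ as $k\to\infty$.

**Theorem 5.2.** *Under Assumption 5.1, the following hold for the class $\mathcal M$.*

(i) *If $r<1+\beta$, then $p^c$ is unattainable for some $c>0$. When $\beta=0$, this holds for every $c<1-r$.*

(ii) *If $1+\beta<r<r^*$, then for every $\varepsilon>0$,*
$$s^{\Phi(r,\beta)+\varepsilon}\ \text{is attainable},\qquad s^{\Phi(r,\beta)-\varepsilon}\ \text{is unattainable}.$$
*The algorithm of Section 4.2 attains the first bound when $\eta$ is small enough. With probability tending to one, it uses $ns^{O(1)}$ arithmetic operations, where the exponent depends on $r$ and $\beta$.*

(iii) *If $r>r^*$, then $0$ is attained by DDC with threshold $z\sqrt{2\log s/n}$, for any fixed $z\in(\sqrt{1+\beta},\sqrt r-1)$.*

For marginal rules, the intermediate phase (ii) is absent.

**Theorem 5.3.** *Under Assumption 5.1, suppose $r<r^*$. There is $c>0$ such that every marginal rule satisfies $\pi(\widehat{\mathcal A},p^c)\to0$. When $\beta=0$, this holds for every $c<1$.*

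Since $p^c$ exceeds every power of $s$, the two theorems identify the sample size needed for a model of size polynomial in $s$.

**Corollary 5.4.** *Under Assumption 5.1:*

(i) *The critical sample size for sure screening with $s^{O(1)}$ selected features is $2\log(sb)/\rho^2$. For marginal rules it is $2\big(\sqrt{\log s}+\sqrt{\log(sb)}\big)^2/\rho^2$. The ratio tends to four when $\beta=0$.*

(ii) *For $r>1+\beta$ we have $\Phi(r,\beta)<2+\beta$, and $\Phi(r,\beta)\to2+\beta$ as $r\downarrow1+\beta$.*

(iii) *For $1<r<4$, we have $\Phi(r,0)=\max_{k\ge1}\{k+1-rk^2/(k+1)\}$. This function has a kink at $r=1+1/(k^2+3k+1)$ for every $k\ge1$, and equals $2-r/2$ for $6/5\le r<4$.*

## 6. Numerical Illustration

Table 1 evaluates the theorems for bounded branching. The entries are asymptotic orders and do not come from simulation.

| $r$ | Best procedure | Best marginal rule |
|---|---|---|
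| $1/2$ | at least $p^{1/2}$ | $p$ |
| $11/10$ | $s^{23/15}$ | $p$ |
| $3/2$ | $s^{5/4}$ | $p$ |
| $2$ | $s$ | $p$ |
| $3$ | $s^{1/2}$ | $p$ |
| $>4$ | $0$ | $0$ |

*Table 1. Minimax number of false positives, with $o(1)$ terms in exponents omitted.*

## 7. Conclusion

In deep hierarchies with arbitrary dependence, a retuned DDC reaches the limit of marginal screening. Comparing features with each other reduces the critical sample size by a further factor of up to four, and $\Phi$ gives the exact price in false positives.

We have not treated the two boundary values of $r$, or determined the exact power of $p$ when $r<1+\beta$. The algorithm uses $s$, $\rho$ and $\nu$. Our regime requires growing depth. Finally, like the formal model of Fan et al. (2023), ours does not force a child's indicator to vanish when its parent's does, and the lower-bound examples use this freedom.

## Appendix A: Technical Proofs

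All $o(1)$ terms are deterministic and uniform over $\mathcal M$. Assumption 5.1 gives $\rho\to0$, $\tau\to\infty$ and $L=s^{o(1)}$.

### A.1. Preliminary estimates

Let $\tilde X_j$ and $\tilde Y$ be the variables standardized by their population moments. Their absolute values lie in $[\sqrt\nu,1/\sqrt\nu]$. Put
$$V_j=\tilde X_j\tilde Y,\qquad \Gamma=\mathbb E VV^\top,\qquad \theta_j=\tau\rho_j,\qquad Z_j^*=\tau\bar V_j,$$
where the average is over the main sample. Then $|\theta_j|\ge\sqrt r-o(1)$ on $\mathcal A$, and $\theta_j=o(1)$ elsewhere. Call $j$ *moderate* if $|\theta_j|\le2B$.

**Lemma A.1.** *For fixed $B,C>0$, the following hold.*

(i) *With probability tending to one, simultaneously for all $u,v$,*
$$Z_u=(1+o(1))Z_u^*+o(1),\qquad \langle\xi_u,\xi_v\rangle=\frac{\Gamma_{uv}}{\sqrt{\Gamma_{uu}\Gamma_{vv}}}+o(1).$$

(ii) *$\Gamma_{uu}=1+o(1)$ for moderate $u$.*

(iii) *If $h$ is nonrandom, $\|h\|_1\le C$ and $h^\top\Gamma h\le1+o(1)$, then for $0\le x\le C$,*
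$$\mathbb P(|h\cdot(Z^*-\theta)|\ge x)\le s^{-x^2+o(1)}.$$

(iv) *For every $u$, $\mathbb P(|Z_u^*-\theta_u|>B/2)\le2s^{-B^2\nu^2/4}$.*

*Proof.* A standardized binary variable satisfies $\tilde X^2=1+c\tilde X$, with $|c|$ bounded in terms of $\nu$. Hence $\Gamma_{uu}=1+O(|\rho_u|)$, which proves (ii).

By Hoeffding's inequality and $\log p\ll n$, the main-sample means of all $\tilde X_u$ are $o(1)$ with probability tending to one. By Chebyshev's inequality, the mean of $\tilde Y$ is at most $1/\tau$ in absolute value, except with probability at most $1/(2\log s)$. On these events, the sample variances of the standardized variables are $1+o(1)$, and centering changes $\tau\bar V_u$ by $o(1)$. This proves the first formula in (i).

Since $\log p\ll n_1$, the pilot frequencies of all triples $(X_u,X_v,Y)$ are uniformly consistent. The second formula follows, as $\Gamma_{uu}\ge\nu^2$.

Finally, $|V_u|\le1/\nu$ and $n_2/\tau^2=2\log s$. Bernstein's inequality bounds the probability in (iii) by
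$$2\exp\Big\{-\frac{x^2\log s}{1+o(1)+O(1/\tau)}\Big\},$$
and Hoeffding's inequality gives (iv). □

**Lemma A.2.** *Let $H$ be a sum of $n'$ independent $\pm1$ variables whose variances are bounded away from zero. Let $\sqrt{n'}\ll\Delta\ll n'$.*

(i) *$\max_y\mathbb P(H=y)=O(1/\sqrt{n'})$.*

*Suppose also that the summands have a common variance $\sigma^2$, and put $\Lambda=\Delta^2/(2n'\sigma^2)$.*

(ii) *For fixed $c>0$, each of the intervals $\mathbb EH\pm[\Delta,(1+c)\Delta]$ has probability $e^{-(1+o(1))\Lambda}$.*

(iii) *Each integer $y\equiv n'\pmod 2$ with $|y-\mathbb EH|\le\Delta$ has $\mathbb P(H=y)\ge e^{-(1+o(1))\Lambda}/\sqrt{n'}$.*

*Proof.* The squared modulus of the characteristic function of $H$ at $x$ is $\prod_i(1-\sigma_i^2\sin^2x)$. Fourier inversion gives (i).

For small $x$, we have $\log\mathbb Ee^{x(H-\mathbb EH)}=n'\sigma^2x^2/2+O(n'|x|^3)$. The Gärtner–Ellis theorem then gives the moderate deviation estimate (ii); see Dembo and Zeitouni (1998, Sections 2.3 and 3.7).

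For (iii), take $c=1$ in (ii). Each of the two intervals contains an atom of mass at least $e^{-(1+o(1))\Lambda}/\Delta$, and $\Delta/\sqrt{n'}=e^{o(\Lambda)}$. The law of $H$ is a convolution of two-point laws, so it is log-concave on its lattice. Every atom between these two therefore has at least the smaller of their masses. □

### A.2. Proof of the upper bounds in Theorem 5.2

We first record the deterministic properties of the sweep.

**Lemma A.3.** *Fix $j$ and a budget $w$. For every pilot sample:*

(i) *In each state, $\|\xi(h_i)\|\le1$, and $|\langle\xi(h_i),\xi(h_l)\rangle|\le1/\log s$ for $i\ne l$.*

(ii) *Each container has at most $ws^{o(1)}$ members, and there are at most $(bw)^{k-1}s^{o(1)}$ states of order $k$.*

(iii) *If $j\in\mathcal A$, then each state of order less than $K$ either has a container that includes $\mathcal A\cap\mathcal T(j)$, or has a successor with a relevant pivot.*

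*Proof.* The norm bound is (1). All members of $S$ have the same type, so their inner products with any earlier $\xi(h_i)$ differ by at most $1/\log s$. This proves (i).

By the norm bound, there are at most $(2\log s+2)^K$ types. Fewer than $t$ features of each type are kept in each layer, so a container has at most $Lt(2\log s+2)^K=ws^{o(1)}$ members. The successors of a state have distinct pivots, each a child of a member of its container. This proves (ii).

For (iii), take a highest member of $\mathcal A\cap\mathcal T(j)$ outside the container, if there is one. Its parent is in the container, so it was a candidate. It must have been deleted as a pivot. □

Let $\partial\mathcal A$ be the set of irrelevant features that are in the top layer or have a relevant parent. Then $|\mathcal A\cup\partial\mathcal A|\le s^{1+\beta+o(1)}$. Condition throughout on a pilot sample satisfying the second formula of Lemma A.1(i). All states are now nonrandom.

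Put $\mathcal U=\bigcup_{j\in\mathcal A\cup\partial\mathcal A}\mathcal U_j$. Lemma A.3(ii) gives $|\mathcal U|\le s^{K(1+\beta)+1+o(1)}$. Let $\Omega$ be the event that the first formula of Lemma A.1(i) holds and $|Z_u^*-\theta_u|\le B/2$ for all $u\in\mathcal U$. By (2) and Lemma A.1(iv), $\mathbb P(\Omega)\to1$. On $\Omega$, for $u\in\mathcal U$ and large $n$:

- $Z_u=Z_u^*+o(1)$ if $u$ is moderate;
- $|Z_u|>B$ if $u$ is not moderate;
- $|Z_u|<B$ if $u$ is irrelevant.

Consider a state of order $k$ supported on moderate features. For signs $\sigma_i$, let
$$h=k^{-1/2}\sum_{i\le k}\sigma_ih_i. \tag{5}$$
Then $\|h\|_1\le2\sqrt K$, and Lemma A.3(i) gives $\|\xi(h)\|^2\le1+K/\log s$. By Lemma A.1(i)–(ii), $h^\top\Gamma h\le1+o(1)$. Thus Lemma A.1(iii) applies to $h$.

*No relevant feature is lost.* By (4), it suffices to show that $\mathcal A\cap\mathcal T(j)\subseteq\mathcal L_j$ for all $j\in\mathcal A$. If $\mathcal U_j$ contains a feature that is not moderate, then $j$ is certified on $\Omega$.

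Otherwise, assign to $j$ the smallest budget $w=s^{1-a}$ with $w\ge|\mathcal A\cap\mathcal T(j)|$. Starting from $(e_j)$, follow successors with relevant pivots. By Lemma A.3(iii), we reach either order $K$ or a state whose container includes $\mathcal A\cap\mathcal T(j)$. It is enough that this one nonrandom state be accepted. Let $k$ be its order.

Each reference set $S$ in this state lies in $\mathcal T(j)$, so it has at most $w$ relevant members. The average of $\theta$ over $S$ is therefore at most $2Bw/t+o(1)=o(1)$ in absolute value. Hence $|h_i\cdot\theta|\ge\sqrt r-o(1)$ for every $i$.

Choose $\sigma_i=\operatorname{sign}(h_i\cdot\theta)$ in (5). Then $h\cdot\theta\ge\sqrt{kr}-o(1)$, and the left side of (3) is at least $h\cdot Z$. The probability that $\Omega$ holds and the state is rejected is at most $s^{-(\sqrt a+\eta)^2+o(1)}$.

Now $\sum_{j\in\mathcal A}|\mathcal A\cap\mathcal T(j)|\le sL$, and each $j$ assigned budget $w$ contributes at least $w/2$ to this sum. At most $2Ls^a$ features are therefore assigned that budget. Summing over features and budgets bounds the failure probability on $\Omega$ by $s^{-\eta^2+o(1)}\to0$.

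*Few irrelevant features are kept.* Let $j\in\partial\mathcal A$, so that all of $\mathcal T(j)$ is irrelevant. The left side of (3) is the maximum of $h\cdot Z$ over the $2^k$ vectors (5). Thus a state at $j$ is accepted on $\Omega$ with probability at most
$$s^{-(\sqrt{kr}-\sqrt a-\eta)^2+o(1)}. \tag{6}$$
There are at most $s^{K(1+\beta)+o(1)}$ states of order $K$ over all $j\in\partial\mathcal A$. By (2) and (6), with probability tending to one no such $j$ is certified.

In that case, (4) places every false positive in the container of an accepted state at some $j\in\partial\mathcal A$. The expected total size of these containers on $\Omega$ is at most
$$\sum_w\sum_{k<K}s^{1+\beta}\,s^{(k-1)(1+\beta-a)}\,s^{1-a}\,s^{-(\sqrt{kr}-\sqrt a-\eta)^2+o(1)}\ \le\ s^{\Phi+2\eta\sqrt{Kr}+o(1)}.$$
Take $2\eta\sqrt{Kr}<\varepsilon$ and apply Markov's inequality. This proves attainability in (ii).

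Each list costs $ns^{O(1)}$ operations by Lemma A.3(ii), and at most $b(1+|\widehat{\mathcal A}|)$ lists are computed. This proves the running time.

*Proof of (iii).* Use no pilot, so that $n_2=n$. DDC recovers $\mathcal A$ if $|Z_j|\ge z$ on $\mathcal A$ and $|Z_j|<z$ on $\partial\mathcal A$. Take $B>z$ with $B^2\nu^2/4>1+\beta$, and define $\Omega$ with $\mathcal U=\mathcal A\cup\partial\mathcal A$. Features that are not moderate pass the threshold on $\Omega$. By Lemma A.1, the probability of an error is at most
$$o(1)+s^{1-(\sqrt r-z)^2+o(1)}+s^{1+\beta-z^2+o(1)}\to0.\qquad\square$$

### A.3. Proof of the lower bounds in Theorem 5.2

From here on, binary variables are coded as $\pm1$.

*Blocks and chains.* Fix $\alpha\in(0,1)$ and a positive integer $k\le k_{\max}$, where
$$k_{\max}=\Big\lfloor\frac{L-\log_bs-2}{(1-\alpha)\log_bs+2}\Big\rfloor\sim\frac{\log p}{(1-\alpha+2\beta)\log s}.$$
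Note that $k_{\max}\to\infty$ and $k_{\max}\le L=s^{o(1)}$. Put
$$M=\lceil s^\alpha\rceil,\qquad w=\Big\lfloor\frac{s}{(k+2)M}\Big\rfloor=s^{1-\alpha+o(1)},\qquad D=(b-1)w+1=s^{1+\beta-\alpha+o(1)}.$$

The *block* rooted at $j$ consists of the first $w$ features of $\mathcal T(j)$ in breadth-first order. It occupies at most $\log_bw+2$ layers. Unless it meets the bottom layer, it has $D$ *exits*, meaning children of its members that lie outside it.

The *trunk* is built in the same way from a top-layer feature, but has $2Mw$ members. It has at least $MD$ exits. Choose $M$ disjoint *groups* of $D$ exits, and root a block at each chosen exit. Root further blocks at all exits of these blocks, and continue until there are $k$ generations. The definition of $k_{\max}$ ensures that everything fits.

A *chain* is a sequence of $k$ blocks, one per generation, in which each block after the first is rooted at an exit of the previous one. Each group has $N=D^k$ chains, and each chain is identified by its last block. The trunk together with at most one chain per group has at most $(k+2)Mw\le s$ features, so it satisfies (M1).

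For $k=k_{\max}$ and fixed $\gamma>0$, we have
$$Ns^{-\gamma k}=p^{c(\alpha,\gamma)+o(1)},\qquad c(\alpha,\gamma)=\frac{1+\beta-\alpha-\gamma}{1-\alpha+2\beta}. \tag{7}$$

In both this section and the next, $Y$ is a fair sign and trunk features equal $Y$. All features in a block $I$ equal one sign $W_I$. All remaining features are independent fair signs.

*The prior.* Independently for each group, leave it empty with probability $1/2$. Otherwise make a uniformly chosen chain relevant. Given these choices, let the products $W_IY$ be independent of each other and of $Y$. Give them mean $\rho$ in relevant blocks and mean $0$ in the others. Every resulting distribution belongs to $\mathcal M$.

The likelihood ratio for making a chain $\chi$ relevant in an empty group is
$$\ell_\chi=\prod_{I\in\chi}\ell_I,\qquad \ell_I=\prod_{i=1}^n(1+\rho W_{iI}Y_i).$$

**Lemma A.4.** *For $\lambda>0$, let $q$ be the probability that $\ell_\chi\le\lambda$ when $\chi$ is relevant. Every procedure satisfies*
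$$\pi(\widehat{\mathcal A},m)\le(1-q/2)^M+\frac\lambda N\Big(\frac mw+1\Big).$$

*Proof.* We bound the success probability averaged over the prior. Let $F_g$ be the event that group $g$ has a relevant chain $\chi$ with $\ell_\chi\le\lambda$. These events are independent, and each has probability $q/2$.

Let $R_g$ count the irrelevant last-generation blocks of group $g$ that are contained in $\widehat{\mathcal A}$, and put $R=\sum_gR_g$. The success event $\mathcal S$ implies $R\le m/w$.

Fix the other groups, and compare the configuration in which $\chi$ is relevant with the one in which $g$ is empty. An output that succeeds in the first configuration contains the last block of $\chi$, and has $R\le m/w+1$ in the second. Change measure on $\{\ell_\chi\le\lambda\}$ and sum over $\chi$. The two configurations of the group have prior probabilities $1/(2N)$ and $1/2$, so
$$\mathbb P(\mathcal S\cap F_g)\le\frac\lambda N\,\mathbb E\big[R_g\,\mathbf 1\{g\text{ is empty},\ R\le m/w+1\}\big].$$
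Sum over $g$, and add the probability that no $F_g$ occurs. □

Put $G_I=\sum_iW_{iI}Y_i/\sqrt{2n\log s}$. In a relevant block, its mean tends to $\sqrt r$. The identity
$$\log\ell_I=\frac n2\log(1-\rho^2)+\frac12\log\frac{1+\rho}{1-\rho}\sum_iW_{iI}Y_i$$
gives
$$\log_s\ell_I=(2\sqrt r+o(1))G_I-r+o(1). \tag{8}$$

*Proof of (i).* Choose $\gamma>r$ and $\alpha\in(0,1)$ with $\alpha+\gamma<1+\beta$. Take $k=k_{\max}$ and $\lambda=s^{\gamma k}$. By (8) and Hoeffding's inequality, a relevant block has $\ell_I>s^\gamma$ with probability at most a fixed negative power of $s$. Since $k=s^{o(1)}$, we get $q\to1$.

Lemma A.4 and (7) show that $p^c$ is unattainable for $0<c<c(\alpha,\gamma)$. When $\beta=0$, let $\alpha\downarrow0$ and $\gamma\downarrow r$. □

*Proof of unattainability in (ii).* We first show that $f$ has a maximizer $(k,a)$ with
$$f(k,a)>1-a. \tag{9}$$
This is immediate if $\Phi>1$. If $\Phi\le1$, then since $\sqrt a\le1<\sqrt r$,
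$$\frac{f(k,a)-1}{k}=1+\beta-a-\big(\sqrt r-\sqrt{a/k}\big)^2\le f(1,a)-1\le0 .$$
So $k=1$ is optimal, with $a=\min(1,r/4)$. For $r<4$, the value is $2(1-a)+\beta>1-a$. For $4\le r<r^*$, it is $1+\beta-(\sqrt r-1)^2>0=1-a$. This proves (9).

By continuity, we can fix $k$ and $a\in(0,1)$ satisfying (9) and $f(k,a)>\Phi-\varepsilon/2$. Put $\alpha=a+\eta<1$ for a small constant $\eta>0$, and put $x=\sqrt{a/k}$.

By Lemma A.2(ii), all $k$ blocks of a relevant chain have $G_I\le\sqrt r-x$ with probability at least $s^{-a+o(1)}$. By (8), this event implies $\ell_\chi\le\lambda$ for some $\lambda$ with
$$\log_s\lambda=k(r-2x\sqrt r)+o(1)=(\sqrt{kr}-\sqrt a)^2-a+o(1).$$
Therefore $Mq\to\infty$, and
$$N/\lambda=s^{f(k,a)-(1-a)-k\eta+o(1)},\qquad wN/\lambda=s^{f(k,a)-(k+1)\eta+o(1)}.$$
For small $\eta$, the first quantity diverges by (9), and the second is much larger than $s^{\Phi-\varepsilon}$. Lemma A.4 completes the proof. □

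### A.4. Proof of Theorem 5.3

Fix $c_0,c_1,x\in(0,1)$ with
$$d:=\sqrt r-(c_0+c_1)x\ge0 .$$
Also fix $\alpha\in(x^2,1)$ and $\eta>0$. We choose these constants at the end.

Use the blocks of Section A.3 with $k=k_{\max}$. Give every group an independent, uniformly chosen relevant chain. In each observation, group $g$ has its own latent fair sign $U_g$, independent of $Y$ and of the other latent signs. Given $Y$ and these signs, let the block variables be independent. For a block $I$ in group $g$, set
$$\mathbb E[W_I\mid Y,U]=\begin{cases}\rho Y-c_1U_g,& I\text{ relevant},\\ c_0U_g,& I\text{ irrelevant}.\end{cases}$$
This is well defined for large $n$. Each $W_I$ is a fair sign whose correlation with $Y$ is $\rho$ or $0$, so the distribution belongs to $\mathcal M$.

For $y=\pm1$, let $n_y$ count the observations with $Y_i=y$, and put
$$J_g^y=\sum_{i:Y_i=y}U_{ig}Y_i,\qquad H_I^y=\sum_{i:Y_i=y}W_{iI}Y_i,\qquad \kappa=\sqrt{n\log s/2}.$$
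With probability tending to one, $|n_y-n/2|\le n^{2/3}$. Given such responses, Lemma A.2(ii) shows that the event
$$J_g^y/\kappa\in[x,x+\eta]\quad\text{for both }y \tag{10}$$
has probability $s^{-x^2+o(1)}$, independently over $g$. Since $\alpha>x^2$, some group satisfies (10) with probability tending to one.

Condition on all responses and latent signs, and let $g$ be the first such group. Condition also on the chains in the other groups. The chain in $g$ is still uniform.

The table of a block is determined by $(H_I^{+1},H_I^{-1})$, and all these sums are conditionally independent. In group $g$, the mean of $H_I^y$ is $\rho n_y-c_1J_g^y$ for a relevant block and $c_0J_g^y$ for an irrelevant one. Since $\rho n_y\sim\sqrt r\,\kappa$, these means differ by at most $(d+2\eta+o(1))\kappa$.

Call a table *typical* if both sums lie within $\eta\kappa$ of their means for a relevant block. By Hoeffding's inequality and $k=s^{o(1)}$, all tables on the relevant chain are typical with probability tending to one.

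For large $n$, each sum in a typical table is within $(d+4\eta)\kappa$ of its mean for an irrelevant block. In an irrelevant block, the summands have variance $1-c_0^2$. Apply Lemma A.2(i) to the relevant law and Lemma A.2(iii) to the irrelevant law, for both values of $y$. The likelihood ratio of a typical table is then at most
$$s^{(d+4\eta)^2/(1-c_0^2)+o(1)}\le s^\gamma,\qquad \gamma:=\frac{(d+5\eta)^2}{1-c_0^2}.$$

Let $Q$ be the conditional law of all tables when every block in group $g$ is irrelevant. Let $R$ count the last-generation blocks of this group that are contained in $\widehat{\mathcal A}$. Success requires that the last block of the relevant chain be selected and that $R\le m+1$. A marginal rule sees only the tables, so we may change measure to $Q$ and average over the $N$ chains. The conditional success probability is at most
$$o(1)+\frac{s^{\gamma k}}N\,\mathbb E_Q\big[R\,\mathbf 1\{R\le m+1\}\big]\le o(1)+\frac{s^{\gamma k}(m+1)}N .$$
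By (7), this tends to zero for $m=p^c$ whenever $0<c<c(\alpha,\gamma)$. It remains to choose the constants.

If $\beta=0$, then $\sqrt r<2$, so we can choose $c_0,c_1,x$ with $d=0$. Fix $\alpha$ and let $\eta\downarrow0$. Then $c(\alpha,\gamma)=1-\gamma/(1-\alpha)\to1$.

If $\beta>0$, take $c_0=(1+\beta)^{-1/2}$. Then
$$1+c_0+\sqrt{\beta(1-c_0^2)}=1+\sqrt{1+\beta}>\sqrt r .$$
The product $(c_0+c_1)x$ can take any value in $(0,1+c_0)$, so we can arrange $0\le d<\sqrt{\beta(1-c_0^2)}$. For small $\eta$ we have $\gamma<\beta$, and hence $c(\alpha,\gamma)>0$. □

### A.5. Proof of Corollary 5.4

Part (i) follows from the two theorems. At $r=r^*$, a bound polynomial in $s$ is still attainable, because the argument for the algorithm in Section A.2 uses only $r>1+\beta$.

As a function of $\sqrt a$, $f(k,a)$ is a concave quadratic. Its maximum over all $a\ge0$ is
$$f_k=1+k(1+\beta)-\frac{rk^2}{k+1},\qquad\text{attained at }a=\frac{kr}{(k+1)^2}.$$
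For $r>1+\beta$, we have $f_k<1+(1+\beta)k/(k+1)<2+\beta$. For large $k$ and $r$ near $1+\beta$, the maximizer lies in $[0,1]$. Letting $r\downarrow1+\beta$ and then $k\to\infty$ proves (ii).

For $\beta=0$ and $r<4$, the maximizer lies in $[0,1]$ for every $k$. Moreover,
$$f_{k+1}-f_k=1-r+\frac r{(k+1)(k+2)} .$$
This decreases in $k$ and vanishes at $r=1+1/(k^2+3k+1)$, which proves (iii). □

### A.6. Proof of Remark 3.1

The upper bounds hold on every subclass of $\mathcal M$. For the lower bounds, carry out either construction with $(1+1/n)\rho$ in place of $\rho$, which leaves $r$ unchanged. Let feature $1$ belong to the trunk.

Flip every feature independently with probability $\zeta\in(0,1/2)$, obtaining a vector $\mathbf X'$ with full support. Let $Y'$ equal $X_1'$, flipped with conditional probability
$$\zeta\,|\{j\in\mathcal A:X_j'=1\}|/|\mathcal A|.$$
Then $\mathbb P(Y'=1\mid\mathbf X')$ depends on every feature in $\mathcal A$ and on no other.

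The sample changes with probability at most $n(p+1)\zeta$. Since $\delta>0$ and $\nu<1/4$, the original construction satisfies (M2) and (M3) with strict inequalities. Choose $\zeta=\zeta_n$ small enough to preserve them and to make $n(p+1)\zeta\to0$. All success probabilities then change by $o(1)$. □
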